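\documentclass[10pt,fleqn]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Darts and perfect matchings: A short proof for maxcut on $k$-contraction apex graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\textbf{Abstract:} Consider a simple graph with $n$ vertices, $m$ edges and non-negative weights, given together with at most $k$ edges whose contraction makes it planar. Fang, Shao and Wu proved that a maximum cut can be found in time $O(2^k\max\{m,n\}^{3/2}\log\max\{m,n\})$. We give a short proof, which allows real weights and yields the bound $O(2^k(m+n^{3/2}\log n))$. It uses one matching graph, built by one local rule, and assumes no algorithm for planar maxcut, $T$-joins or planar matching. For a simple graph given with a drawing that has $k$ crossings, the same argument gives time $O(N^{3/2}\log N+2^kN\log N)$, where $N=n+k$.

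\textbf{Keywords:} maxcut, planar graphs, edge contraction, perfect matching, crossing number, fixed-parameter algorithm.
}

\section{Introduction}\label{s1}

In the maxcut problem one splits the vertices of a weighted graph into two sides so as to maximize the weight of the edges between them. The problem is NP-hard \cite{Karp}, but Hadlock \cite{Hadlock} solved it in polynomial time on planar graphs by converting it to a matching problem. Fang, Shao and Wu \cite{FSW} recently carried his conversion over to graphs that are a few contractions away from being planar.

Their proof passes through odd-circuit covers, a specially constructed spanning set of the cycle space, a set symmetric difference problem, a vertex pairing problem and an Eulerian subgraph problem before it reaches matchings. In their conclusion they sketch a shorter route: enumerate the partitions of the contracted parts, and call a planar maxcut algorithm each time. The resulting planar instances have weights of both signs, so this sketch assumes a stronger form of the case $k=0$. That case is known \cite{SWK,LP}, and it holds most of the work. In this paper we keep the enumeration and give a short proof of the whole statement, the planar case included.

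\paragraph{\bf Our contribution.} The class of graphs is the following one from \cite{FSW}.

\begin{definition}
A graph $G=(V,E)$ is $k$-contraction apex if $G/P$ is planar for some $P\subseteq E$ with $|P|\le k$. Here $G/P$ arises from $G$ by shrinking each component of $(V,P)$ to one vertex.
\end{definition}

\begin{theorem}\label{main}
Suppose we are given a simple graph $G=(V,E)$ with $n$ vertices and $m$ edges, weights $w:E\to\mathbb R$, and a set $P$ of at most $k$ edges such that $G/P$ is planar. Then a maximum weighted cut of $G$ can be found in time $O(2^k(m+n^{3/2}\log n))$.
\end{theorem}

This contains the main theorem of \cite{FSW} (Theorem 1.2 there), which has non-negative weights and time $O(2^k\max\{m,n\}^{3/2}\log\max\{m,n\})$.

The proof places two adjacent vertices and one triangle along each dart (oriented edge) of the planar graph. This one choice removes two groups of steps.
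\begin{itemize}
\item Faces of all lengths are treated alike. The triangulation of \cite{SWK}, the vertex splitting of \cite{LP,FSW} and the cases by degree of \cite{FSW} are replaced by the fact that a path with an even number of vertices has a perfect matching.
\item Every set of darts spans a subgraph with a perfect matching. So we can divide and conquer on darts while staying with perfect matchings and the given weights. The heavy duplicate edges and the large shift of weights in \cite[Appendix B]{FSW} are not needed.
\end{itemize}
We quote three general tools, each of which \cite{FSW} also quotes in some form: linear-time planar embedding \cite{HT,MM}, the planar separator theorem, and a single augmentation of the weighted blossom algorithm. None of them concerns cuts.

All $2^k$ cases use the same matching graph, so they can also share work.

\begin{theorem}\label{cross}
Suppose we are given a simple graph with $n$ vertices and real edge weights, together with a drawing in the plane that has $k$ crossings. Let $N=n+k$. Then a maximum weighted cut can be found in time $O(N^{3/2}\log N+2^kN\log N)$.
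\end{theorem}

The best earlier bound that we know for this problem is $O(2^kN^{3/2}\log N)$ \cite{Chimani,Kobayashi}; see also \cite[Theorem 7.5]{FSW}.

\paragraph{\bf Related work.} The ingredients of the proof are known, and the simplification comes from how they fit together. The enumeration is the one sketched in \cite[Section 8]{FSW}, and changing signs along a cut is the standard switching operation (see \cite{BM}). The matching graph is Dub\'edat's variant \cite[Section 4.1]{Dubedat} of Fisher's graph \cite{Fisher} from the theory of the Ising model, taken for the planar dual; see also \cite{CCK}. Gadgets of Fisher's type are used for optimization in \cite{SK,Bazzi}. Computing matchings through separators is due to Lipton and Tarjan \cite{LT80}, and we carry dual variables through the recursion as Iwata, Ogasawara and Ohsaka do \cite{IOO}. Likhosherstov, Maximov and Chertkov \cite{LMC} keep the pairs of a perfect matching together during dissection in order to compute determinants. Real weights are also covered by a later paper of Fang, Shao and Wu \cite{FSW2}, which works with spanning sets of the cycle space and $T$-joins.

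\paragraph{\bf Organization of this paper.} Section \ref{s2} converts planar cuts to perfect matchings, and Section \ref{s3} computes the best matching. Theorem \ref{main} is proved in Section \ref{s4}, and Theorem \ref{cross} in Section \ref{s5}.

\paragraph{\bf Basic assumptions.} Graphs are finite and undirected, and $n\ge2$. For a vertex set $X$ of $G$, the cut $\delta_G(X)$ is the set of edges with exactly one end in $X$. The empty cut is allowed, which makes no difference for non-negative weights. We write $w(F)=\sum_{e\in F}w(e)$, and $\triangle$ denotes symmetric difference. Arithmetic operations and comparisons on weights take unit time.

\section{Converting planar maxcut to perfect matching}\label{s2}

In this section and the next, $H$ is a connected simple plane graph with at least three vertices and real edge weights $c$.

\begin{definition}
A dart is an edge of $H$ with one of its two directions, and $D$ is the set of darts. For $d\in D$, let $\bar d$ be the reverse dart, and let $d^+$ be the next dart on the boundary walk of the face to the left of $d$.
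\end{definition}

Thus the cycles of the permutation $d\mapsto d^+$ are the boundary walks, one for each face. The two darts of a bridge lie on the same walk.

\begin{definition}[matching graph]
The graph $K$ has two vertices $a_d,b_d$ for each dart $d$, and the following edges (see Figure \ref{fig}):\par
(i) for each dart $d$, a triangle on $a_d,b_d,a_{d^+}$, with edges of weight $0$;\par
(ii) for each edge $e$ of $H$, with darts $d$ and $\bar d$, an edge $b_db_{\bar d}$ of weight $c(e)$, called the link of $e$.
\end{definition}

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=1.15]
\foreach \x in {0,2,4}{
  \draw[gray,dashed,->] (\x+0.1,0)--(\x+1.9,0);
  \draw (\x,1.2)--(\x+1,0.5)--(\x+2,1.2)--cycle;
  \draw (\x+1,0.5)--(\x+1,-0.5);
  \fill (\x+1,0.5) circle (1.7pt);
  \fill (\x+1,-0.5) circle (1.7pt);
}
\foreach \x/\i in {0/1,2/2,4/3,6/4}{
  \draw[gray] (\x,0) circle (2pt);
  \fill (\x,1.2) circle (1.7pt);
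  \node[above] at (\x,1.2) {$a_{d_{\i}}$};
}
\foreach \x/\i in {1/1,3/2,5/3}{
  \node[right] at (\x,0.33) {$b_{d_{\i}}$};
  \node[right] at (\x,-0.5) {$b_{\bar d_{\i}}$};
}
\draw[line width=2pt] (1,0.5)--(1,-0.5) (5,0.5)--(5,-0.5)
                      (0,1.2)--(2,1.2) (3,0.5)--(4,1.2);
\end{tikzpicture}
\caption{The graph $K$ along three consecutive darts of a face (dashed). Once the links are chosen, the remaining vertices of the face can be paired in order (bold).}
\label{fig}
\end{figure}

\begin{lemma}\label{convert}
A set $F\subseteq E(H)$ is a cut if and only if $K$ has a perfect matching whose links are exactly the links of the edges in $F$.
\end{lemma}

\begin{proof}
Consider a face with boundary walk $d_1,\dots,d_\ell$, and suppose that $t$ of these darts lie on edges of $F$. From the sequence
\[
a_{d_1},\ b_{d_1},\ a_{d_2},\ b_{d_2},\ \dots,\ a_{d_\ell},\ b_{d_\ell}
\]
delete the $t$ vertices covered by the links of $F$. Only $b$-vertices are deleted, and $a_{d_i}a_{d_{i+1}}$ is an edge, so what remains is a path with $2\ell-t$ vertices. No triangle edge joins vertices of different faces. Hence the remaining vertices of this face can be perfectly matched by triangle edges if and only if $t$ is even. The required matching therefore exists if and only if every boundary walk uses $F$ an even number of times.

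A cut has this property, since boundary walks are closed. Conversely, suppose that $F$ has it, and let $C$ be a cycle of $H$. The walks of the faces inside $C$ together use each edge of $C$ once, and each other edge twice or not at all. So $|F\cap C|$ is even. It follows that every closed walk uses $F$ an even number of times. Fix a root, and let $X$ be the set of vertices reached from it by walks that use $F$ an odd number of times. Then $F=\delta_H(X)$.
\end{proof}

The matching in Lemma \ref{convert} has weight exactly $c(F)$. So the links of a maximum weighted perfect matching of $K$ give a maximum cut of $H$, and one graph search recovers its two sides.

\section{Finding the matching by planarity}\label{s3}

We first state the two results that we quote.

\begin{theorem}[\cite{LT79}]\label{sep}
The vertices of a planar simple graph with $r$ vertices can be partitioned in time $O(r)$ into sets $A_1,A_2,Z$ such that $|A_1|,|A_2|\le 2r/3$, $|Z|\le\sqrt{8r}$, and there is no edge between $A_1$ and $A_2$.
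\end{theorem}

The second result concerns the data kept by Edmonds' algorithm. Recall that a blossom of a matching $M$ is an odd cycle, in the graph with some disjoint smaller blossoms shrunk, along which $M$ pairs all nodes but one. A blossom is stored with this cycle, and is also viewed as a set of original vertices.

\begin{definition}
In a graph with edge weights $c$, a certified matching is a matching $M$ together with a laminar family $\Omega$ of its blossoms, a real number $y(v)$ for each vertex, and a number $z(B)\ge0$ for each $B\in\Omega$, such that
\begin{equation}\label{dual}
y(u)+y(v)+\sum_{B\in\Omega:\ u,v\in B}z(B)\ \ge\ c(uv)\qquad\text{for every edge }uv,
\end{equation}
with equality on $M$ and on the cycles of the blossoms.
\end{definition}

These data take space linear in the number of vertices.

\begin{theorem}[{\cite{Edmonds}, \cite[Sections 2 and 3]{Gabow}; see also \cite[Lemma 3]{IOO}}]\label{search}
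Suppose a graph with $p$ vertices, $q$ edges and real weights has a perfect matching. A certified matching that is perfect has maximum weight among perfect matchings. From one that is not perfect, a certified matching with one more edge can be computed in time $O(q+p\log p)$.
\end{theorem}

For $A\subseteq D$, let $K_A$ be the subgraph of $K$ induced by $\{a_d,b_d:d\in A\}$. It has maximum degree at most $4$, and it always has the perfect matching $\{a_db_d:d\in A\}$. By a \emph{solution for $A$} we mean a certified perfect matching of $K_A$.

\begin{lemma}\label{solve}
Suppose $A\subseteq D$ and $r=|A|\ge1$.\par
(i) For $d\in A$, a solution for $A\setminus\{d\}$ can be turned into a solution for $A$ in time $O(r\log 2r)$.\par
(ii) A solution for $A$ can be computed in time $O(r^{3/2}\log 2r)$.
\end{lemma}

\begin{proof}
(i) Add $a_d$ and $b_d$ as unmatched vertices, with $y(a_d)$ and $y(b_d)$ large enough that \eqref{dual} holds on the new edges. This is a certified matching of $K_A$ that misses two vertices. Apply Theorem \ref{search} once.

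(ii) Let $L$ be the simple graph on $D$ that joins each $d$ to $d^+$ and to $\bar d$. It is planar: place each dart in its face next to the midpoint of its edge, join the darts of a face by a closed curve that follows the boundary, and join $d$ to $\bar d$ across their edge. By the definition of $K$, vertices belonging to two different darts are adjacent only if these darts are adjacent in $L$.

Split $L[A]$ into $A_1,A_2,Z$ by Theorem \ref{sep}, and compute solutions for $A_1$ and $A_2$ recursively. The empty set has the empty solution. No edge joins $K_{A_1}$ to $K_{A_2}$, so the union of the two solutions is a solution for $A_1\cup A_2$. Now insert the darts of $Z$ one at a time by (i).

It remains to bound the time. Apart from its recursive calls, this step costs $O(r^{3/2}\log 2r)$. Since
\[
|A_1|^{3/2}+|A_2|^{3/2}\le\sqrt{2r/3}\,\bigl(|A_1|+|A_2|\bigr)\le\sqrt{2/3}\;r^{3/2},
\]
the calls at depth $j$ cost $O((2/3)^{j/2}r^{3/2}\log 2r)$ in total. Summing over $j$ gives the bound.
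\end{proof}

\section{From planar graphs to $k$-contraction apex graphs}\label{s4}

\begin{proof}[Proof of Theorem \ref{main}]
Call the vertex sets of the components of $(V,P)$ \emph{classes}. There are at least $n-k$ of them. After adding isolated vertices to $G$ if necessary, there are at least three. Choose a representative in each class, and let $U$ be the set of all other vertices. Then $|U|\le k$.

Obtain $H$ from $G/P$ by deleting loops, merging parallel edges, and joining the components by new bridges. Then $H$ is a connected simple planar graph whose vertices are the classes. For $Y\subseteq V(H)$, let $\widehat Y\subseteq V$ be the union of the classes in $Y$. Every $X\subseteq V$ has the form
\[
X=S\,\triangle\,\widehat Y,\qquad S\subseteq U,\quad Y\subseteq V(H).
\]
Indeed, if $Y$ consists of the classes whose representatives lie in $X$, then $X\triangle\widehat Y$ contains no representative.

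For $S\subseteq U$, let $w_S$ be $w$ with its sign reversed on $\delta_G(S)$. For an edge $h$ of $H$, let $c_S(h)$ be the sum of $w_S(e)$ over all edges $e$ of $G$ between the two classes joined by $h$. This sum is $0$ for a new bridge. Since $\delta_G(S\triangle\widehat Y)=\delta_G(S)\triangle\delta_G(\widehat Y)$, we have
\begin{equation}\label{switch}
\begin{aligned}
w\bigl(\delta_G(S\triangle\widehat Y)\bigr)
&=w\bigl(\delta_G(S)\bigr)+w_S\bigl(\delta_G(\widehat Y)\bigr)\\
&=w\bigl(\delta_G(S)\bigr)+c_S\bigl(\delta_H(Y)\bigr).
\end{aligned}
\end{equation}
So for fixed $S$, the best $Y$ is one side of a maximum cut of $H$ with weights $c_S$.

The algorithm embeds $H$ and builds $K$ once. For each $S\subseteq U$ it gives the links the weights $c_S$, computes a solution for $D$ by Lemma \ref{solve}(ii), and reads off the best $Y$ by Lemma \ref{convert}. It returns the heaviest of the resulting cuts $\delta_G(S\triangle\widehat Y)$, which is a maximum cut of $G$.

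As for the time, $H$ is built in $O(m+n)$ by bucket sorting and embedded in $O(n)$ by \cite{HT,MM}. It has at most $6n$ darts. Hence each of the at most $2^k$ sets $S$ costs $O(m+n^{3/2}\log n)$.
\end{proof}

\begin{remark}\label{partition}
The proof never uses that the classes are connected. It applies to any given partition of $V$ into at least $n-k$ classes such that shrinking each class yields a planar graph. This covers \cite[Corollary 6.8]{FSW}.
\end{remark}

\section{Application to drawings with $k$ crossings}\label{s5}

As usual, each crossing of a drawing lies in the interior of exactly two edges, and the input lists the crossings in order along each edge.

\begin{proof}[Proof of Theorem \ref{cross}]
Replace an edge $uv$ of weight $\omega$ by a path $u,x,v$ with weights $\omega$ and $-|\omega|$, and put $x$ on its best side. The path contributes $\max\{\omega,-|\omega|\}=\omega$ if $u$ and $v$ are separated, and $\max\{0,\omega-|\omega|\}=0$ otherwise. So an optimal partition of the new graph restricts to an optimal partition of the old one.

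At each crossing, subdivide both edges in this way, and call the resulting graph $G$. Let the two new vertices at a crossing form a class, and let each old vertex be a class by itself. Shrinking the classes gives a planar graph with $N$ vertices. By Remark \ref{partition} we can use the construction of Section \ref{s4}, where now $U=\{u_1,\dots,u_k\}$ consists of vertices of degree $2$. As $G-U$ is simple and planar, $G$ has $O(N)$ edges.

Let the \emph{level} of an edge $h$ of $H$ be the largest $i$ such that an edge of $G$ at $u_i$ occurs in the sum defining $c_S(h)$, or $0$ if there is no such $i$. Let $D_i$ be the set of darts on edges of level at most $i$. Then $D_k=D$, we have $|D_i\setminus D_{i-1}|\le4$ for $i\ge1$, and the weights in $K_{D_i}$ depend only on $S\cap\{u_1,\dots,u_i\}$.

Compute a solution for $D_0$ once, by Lemma \ref{solve}(ii). Then traverse, depth first, the binary tree that decides at depth $i$ whether $u_i\in S$. At a node of depth $i\ge1$, copy the parent's solution for $D_{i-1}$ and insert the darts of $D_i\setminus D_{i-1}$ by Lemma \ref{solve}(i). Each leaf then holds a maximum weighted perfect matching of $K$ for its set $S$. By Lemma \ref{convert} and \eqref{switch}, the best leaf gives a maximum cut of $G$.

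The root costs $O(N^{3/2}\log N)$. There are fewer than $2^{k+1}$ other nodes, and each costs $O(N\log N)$, including the copying and the evaluation of weights.
\end{proof}

\section{Conclusion and discussion}

Theorem \ref{main} rests on three facts. Cuts of a plane graph are the link sets of perfect matchings in $K$. These matchings can be optimized by dividing and conquering on darts. Each contracted edge costs at most one binary choice of signs. The deepest step is the augmentation of Theorem \ref{search}, which we quote from matching theory and do not simplify.

The sharing of work in Section \ref{s5} depends on the vertices of $U$ having bounded degree. In a general $k$-contraction apex graph, one choice may change linearly many weights. We do not know whether the factors $2^k$ and $n^{3/2}$ can be separated there as well.

\end{document}
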